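\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\df}{def}

\title{Deterministic Distributed PageRank:\\
Constant Rounds in the Congested Clique\\ for Every Fixed Reset Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PageRank is a standard measure of the importance of a node in a network. Das Sarma,
Molla, Pandurangan and Upfal approximated it on undirected $n$-node graphs, with
constant relative error, in $O(\sqrt{\log n}/\eps)$ rounds of $O(\log^3 n)$-bit
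messages, where $\eps$ is the reset probability. For fixed $\eps$, later work
achieved $O(\log\log n)$ rounds in the congested clique. These algorithms are
randomized.

We give two algorithms for arbitrary directed graphs and
$n^{-1/200}\le\eps<1$. Both use $O(\log n)$-bit messages and compute every PageRank
with relative error $n^{-c}$, for any constant $c$. The main one is
\emph{deterministic} and takes $O(\log\log(4/\eps))$ rounds in the congested clique,
which is $O(1)$ for every fixed $\eps$. It uses exponential local computation, which
the model does not charge for. The other is randomized and works in the original
model of Das Sarma et al., where a node can contact only nodes whose identifiers it
has learned. It takes $O(\sqrt{\log n}+\log(1/\eps))$ rounds. In that model,
$\Omega(\log\log n+\log(1/\eps))$ rounds are necessary on directed graphs for
$n^{-1/200}\le\eps\le1/2$.
\end{abstract}

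\noindent{\bf Keywords:} PageRank, Distributed Algorithm, Congested Clique, Random
Walk, Derandomization

\section{Introduction}\label{sec:intro}

PageRank \cite{BP98} scores each node of a graph by the fraction of time that a
random walk with occasional restarts spends there. It was designed for ranking web
pages and is now used on many networks that are too large, or too decentralized, to
be processed in one place. It is therefore natural to ask how many rounds of
communication the nodes need to learn their own scores.

Power iteration takes $O(\log n/\eps)$ rounds, where $n$ is the number of nodes and
$\eps$ is the reset probability. Das Sarma, Molla, Pandurangan and Upfal
\cite{DMPU15} went below this bound by joining short random walks into long ones.
Their main theorem gives constant relative error on undirected graphs in
$O(\sqrt{\log n}/\eps)$ rounds. Luo \cite{Luo19,Luo20} reduced the number of rounds
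to $O(\log\log n)$, for fixed $\eps$, in the congested clique with polylogarithmic
bandwidth.

These faster methods estimate PageRank by counting sampled walks. As a result they
can fail, and their bandwidth is larger than that of power iteration. Building the
walks by repeated doubling also costs $\Theta(\log\log n)$ rounds. We show that all
three costs can be avoided together in the congested clique.

\medskip
\noindent{\bf Our Contributions.}
Both algorithms below apply to every directed graph and every
$n^{-1/200}\le\eps<1$. They send $O(\log n)$ bits per link per round and compute all
PageRanks with relative error $n^{-c}$, for any constant $c$.

\begin{itemize}
\item Our main result, {\sc Clique-PageRank} (Theorem~\ref{thm:main}), is a
deterministic congested clique algorithm that takes $O(\log\log(4/\eps))$ rounds.
For fixed $\eps$, the case treated in \cite{DMPU15}, this is a constant. We know of
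no earlier published algorithm for the problem that takes $o(\log\log n)$ rounds
with polylogarithmic bandwidth, and of no deterministic one that takes $o(\log n)$.
The nodes perform exhaustive searches, so the result relies on the convention, also
adopted in \cite{DMPU15}, that local computation is free.

\item {\sc Direct-PageRank} (Theorem~\ref{thm:direct}) is a randomized algorithm for
the model of \cite{DMPU15} itself, in which nodes initially know only their
neighbors. It takes $O(\sqrt{\log n}+\log(1/\eps))$ rounds. This extends the main
theorem of \cite{DMPU15} to directed graphs and improves its bandwidth, its accuracy
and its dependence on $\eps$. For $\eps\le1/2$ we also prove that directed graphs
need $\Omega(\log\log n+\log(1/\eps))$ rounds in this model
(Proposition~\ref{prop:lower}). So the algorithm is optimal when
$\eps\le2^{-\sqrt{\log n}}$, and the constant bound of our main result cannot hold
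in this model.
\end{itemize}

\begin{center}\small
\begin{tabular}{llllll}
\hline
 & Model & Rounds & Bits & Rel.\ error & Type\\
\hline
Power iteration & edges only & $O(\log n/\eps)$ & $O(\log n)$ & $n^{-c}$ & det.\\
\cite{DMPU15}, undirected & direct & $O(\sqrt{\log n}/\eps)$ & $O(\log^3n)$ & constant & rand.\\
\cite{Luo20}, fixed $\eps$ & clique & $O(\log\log n)$ & $O(\log^3n)$ & $\log^{-c}n$ & rand.\\
Theorem~\ref{thm:direct} & direct & $O(\sqrt{\log n}+\log\frac1\eps)$ & $O(\log n)$ & $n^{-c}$ & rand.\\
Theorem~\ref{thm:main} & clique & $O(\log\log\frac4\eps)$ & $O(\log n)$ & $n^{-c}$ & det.\\
\hline
\end{tabular}
\end{center}

\section{Background and Related Work}\label{sec:background}

\subsection{Distributed Computing Model}

The input is a directed graph $G=(V,E)$ on $n$ nodes that is connected when
directions are ignored. Nodes have distinct $O(\log n)$-bit IDs. Each node knows
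$n$, $\eps$, and the IDs of its in-neighbors and out-neighbors. A \emph{word} is
$O(\log n)$ bits. In each synchronous round, a node may send a separate word to
every node that it is able to contact. Only rounds are counted. We consider two
rules for contact.
\begin{itemize}
\item In the \emph{direct model} \cite{DMPU15}, a node can contact its neighbors and
every node whose ID it has received in a message.
\item In the \emph{congested clique} \cite{LPPP05}, every node can contact every
other node.
\end{itemize}

In the clique we use Lenzen's routing theorem \cite{Len13}: if each node is the
source of $O(n)$ words and the destination of $O(n)$ words, then all of them can be
delivered deterministically in $O(1)$ rounds. In particular, a total of $O(n)$ words
can be made known to everyone in $O(1)$ rounds, by spreading them evenly and then
broadcasting. Also, if each node holds $O(1)$ rows of an $O(n)\times O(n)$ matrix of
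words, the matrix can be transposed in $O(1)$ rounds.

Throughout, $c\ge1$ is a constant on which $O(\cdot)$ may depend, $\log$ has base
two, and
\[
n^{-1/200}\le\eps<1 .
\]
We assume that $n$ is large in terms of $c$. A network of bounded size can gather
its whole input in $O(1)$ rounds.

\subsection{PageRank}

Let $Q$ be the transition matrix of the simple random walk on $G$, where a node
without outgoing edges is given a self-loop. Put
\[
P=(1-\eps)Q,\qquad M=\eps\sum_{t\ge0}P^t=\eps(I-P)^{-1}.
\]
Row $u$ of $M$ is the distribution of the endpoint of a walk that starts at $u$ and
stops with probability $\eps$ before each step. The PageRank vector is the row
vector $\pi=\mu_0M$, where $\mu_0$ is uniform on $V$. An estimate $x$ has
\emph{relative error} $\delta$ if $|x(v)-\pi(v)|\le\delta\pi(v)$ for all $v$. Since
$\pi(v)\ge\eps/n\ge n^{-2}$, relative error $n^{-c}$ follows from
\begin{equation}\label{eq:goal}
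\|x-\pi\|_1\le n^{-c-2}.
\end{equation}

For a matrix $D$, let $\|D\|$ be the largest $\ell_1$ norm of a row, and let
$D(X,U)$ be the sum of the entries in rows $X$ and columns $U$. Note that
$\|M^{-1}\|\le2/\eps$. A set in a subscript denotes restriction, except that
$\one_U$ is the indicator column vector of $U$. Inequalities between vectors, and
the positive and negative parts $x_+,x_-$, are taken entrywise.

We use two tail bounds. If $Z$ is a sum of independent indicators, the Chernoff
bound gives $\Pr[Z<\E Z-\sqrt{2x\,\E Z}\,]\le e^{-x}$. If $Z$ is a function of $k$
independent variables, and changing one variable changes $Z$ by at most $d$, then
McDiarmid's inequality \cite{McD89} gives $\Pr[Z<\E Z-x]\le e^{-2x^2/(kd^2)}$.

Most fast distributed algorithms for PageRank follow the Monte Carlo approach of
\cite{ALNO07}. The conference version of \cite{DMPU15} includes an
$O(\sqrt{\log n/\eps})$-round algorithm for directed graphs, which needs
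polynomially many bits per round. Luo \cite{Luo19} obtained relative error
$1/\log^dn$ in $O(\log\log n)$ clique rounds with $O(\log^{2d+3}n)$-bit messages,
and later reduced the messages to $O(d\log^3n)$ bits \cite{Luo20}; see also
\cite{LWK22}. In the massively parallel model, \L\k{a}cki, Mitrovi\'c, Onak and
Sankowski \cite{LMOS20} obtained $O(\log\log n+\log(1/\eps))$ rounds for undirected
graphs and $\tilde O(\log^2\log n+\log^2(1/\eps))$ rounds for directed graphs. Their
machines have much less communication capacity than clique nodes, and we claim no
improvement in their model. Pemmaraju, Roy and Sobel \cite{PRS24} sample a walk of
length $\tau=O(n/\log n)$ in $O(\log\tau)$ clique rounds. All of these algorithms
are randomized. Forster and de Vos \cite{FV23} solve undirected Laplacian systems
deterministically in $n^{o(1)}$ clique rounds. The techniques that we borrow are
credited in the descriptions of the two algorithms.

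\section{A Distributed Algorithm for PageRank in the Direct Model}\label{sec:direct}

We sample one walk from every node, and allow these walks to merge when they meet.
Merged walks create no congestion, so pointer doubling computes their endpoints
quickly; Bahmani, Chakrabarti and Xin \cite{BCX11} also build dependent walks by
doubling. An average of several such samples is only a rough approximation of $M$.
We use it to correct the residual of the current estimate, and we take a fresh
average for each correction. This is a form of sequential Monte Carlo \cite{Hal62},
or of preconditioned Richardson iteration (cf.\ \cite{AKM20}). To process many
samples at once over narrow links, every node first recruits a set of helpers.

Let $\beta=\lceil2^{\sqrt{\log n}}/\eps\rceil$ and
$r=\lceil(2c+5)\log n/\log\beta\rceil=O(\sqrt{\log n})$. Let $L$ be the least power
of two with $L\ge\beta^2$. A \emph{color} is a pair $(j,t)$ with
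$1\le j\le r\beta^4$ and $0\le t<L$. For large $n$ there are at most $\beta^7$
colors, $\beta^8\le n$, and $6/\eps\le\beta$.

\begin{algorithm}[H]
\caption{\sc Direct-PageRank}
\textbf{Input (for every node):} $n$ and $\eps$.\quad
\textbf{Output:} an estimate of the node's PageRank.

\textbf{Phase 1: (Find helpers)}
\begin{algorithmic}[1]
\STATE Each node $w$ obtains a list of at least $\beta^8$ distinct nodes. Its
neighbors obtain the same list.
\STATE Each node picks a uniformly random color, and asks for the colors of all nodes
on the lists it holds. The helper $h(w,j,t)$ is the first node of color $(j,t)$ on
the list of $w$.
\end{algorithmic}
\textbf{Phase 2: (Sample endpoints)}
\begin{algorithmic}[1]
\STATE For each color, each node independently draws an \emph{instruction}: ``stop''
with probability $\eps$, and otherwise a uniformly random out-neighbor.
\STATE For each $j$, node $u$ learns the endpoint $F_j(u)$ of the walk from $u$
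that, at times $t=0,\dots,L-1$ and until it stops, follows instruction $(j,t)$ of
its current node.
\end{algorithmic}
\textbf{Phase 3: (Correct the residual)}
\begin{algorithmic}[1]
\STATE View the maps $F_j$ as stochastic $0/1$ matrices, and split them into $r$
groups of $\beta^4$. Let $Z_i$ be the average of group $i$.
\STATE Set $x_0=0$ and $x_i=x_{i-1}+(\mu_0-x_{i-1}M^{-1})Z_i$ for $i=1,\dots,r$.
Node $v$ outputs $x_r(v)$.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness of the Approximation}

\begin{lemma}\label{lem:error}
In exact arithmetic, $\E\|\pi-x_r\|_1\le n\beta^{-r}$.
\end{lemma}
\begin{proof}
Since $\pi M^{-1}=\mu_0$, we have $\pi-x_i=(\pi-x_{i-1})D_i$, where
$D_i=M^{-1}(M-Z_i)$. Hence $\pi-x_r=\pi D_1\cdots D_r$, and the factors $D_i$ are
independent.

A walk reads a fresh instruction at every step. So $F_j(u)$ is within total
variation distance $(1-\eps)^L\le e^{-\beta}\le\beta^{-2}$ of row $u$ of $M$, and
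$\|M-\E Z_i\|\le2\beta^{-2}$.

For a random column vector $f$, put $\|f\|_*=\max_u(\E f(u)^2)^{1/2}$. By
Minkowski's inequality, $\|Df\|_*\le\|D\|\,\|f\|_*$ for every fixed matrix $D$. Let
$f$ be independent of the maps in group $i$. Given $f$, the entry $(Z_if)(u)$ is an
average of $\beta^4$ independent terms, each of variance at most
$\sum_v\Pr[F_j(u)=v]f(v)^2$. Averaging over $f$ gives
$\|(Z_i-\E Z_i)f\|_*\le\beta^{-2}\|f\|_*$. Therefore
\[
\|D_if\|_*\le\frac2\eps\cdot3\beta^{-2}\|f\|_*\le\beta^{-1}\|f\|_* .
\]
Apply this for $i=r,\dots,1$, starting from a standard basis vector. It shows that
each entry of $D_1\cdots D_r$ has expected absolute value at most $\beta^{-r}$. The
lemma follows because $\pi$ is a probability vector.
\end{proof}

\subsection{Time Complexity}

The lists are built with the hooking method of Awerbuch and Shiloach \cite{AS87} and
an Euler tour \cite{TV85}. Similar tools are used for overlay networks in
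\cite{GHSS17}.

\begin{lemma}\label{lem:lists}
For $2\le k\le n$, in $O(\log k)$ rounds every node can obtain a list containing at
least $k$ distinct IDs, together with the lists of all its neighbors.
\end{lemma}
\begin{proof}
We first build a rooted forest whose trees have at least $k$ nodes each. Every node
keeps two pointers, a \emph{parent} and a \emph{shortcut}, both initially to itself.
The two kinds of pointer form forests with the same roots and the same node sets. A
tree is a \emph{star} if all its shortcuts point to its root. Order the edges of
$G$, ignoring directions, by their pairs of IDs.

An iteration has two steps. First, each star finds the least edge that leaves it,
and its root sets both pointers to the outer endpoint. If two stars choose the same
edge, only the root with the larger ID does so. No cycle arises: the chosen edges
would be nonincreasing around it, hence all equal, and we have excluded that case.
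Second, every node twice replaces its shortcut by the shortcut of its shortcut.

An iteration takes $O(1)$ rounds. A root recognizes a star by checking that none of
its shortcut children has a child. A member of a star recognizes a leaving edge by
comparing shortcuts with its neighbor, and reports only its least such edge. Every
request and every reply has $O(1)$ words and uses the link between the two nodes
concerned.

Let $d(T)$ be the maximum of $1$ and the shortcut height of a tree $T$. We claim
that after $i$ iterations, every tree that does not span $V$ has
$|T|\ge(3/2)^id(T)$. Suppose that such a tree $T$ is formed from $T_1,\dots,T_s$,
and let $D=\sum_jd(T_j)$. Every non-spanning star takes part in a merge, so either
$s\ge2$ or $T_1$ is not a star. In both cases $D\ge2$. The height is at most $2D$
after the first step, so $d(T)\le\lceil D/2\rceil\le2D/3$ after the second. The
claim follows by induction, and $O(\log k)$ iterations suffice.

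Now each parent orders its children and introduces consecutive siblings to each
other. Joining every node to its first child and to its next sibling gives trees on
the same node sets, with maximum degree three. Call a directed edge $(x,y)$ of these
trees a \emph{position} owned by $x$. Let $\phi(x,y)=(y,z)$, where $z$ follows $x$
in a cyclic order of the tree neighbors of $y$. The positions of a tree form one
cycle of $\phi$, and each node owns at most three of them. So any $3k$ successive
positions have at least $k$ distinct owners.

Each node $w$ chooses a position $p_w$ of its own and tells its neighbors. At stage
$s$, every node knows $\phi^{2^s}$ on its own positions, and $w$ and its neighbors
know $\phi^i(p_w)$ for $0\le i<2^s$. To reach stage $s+1$, each node asks the owners
of all positions it knows for their at most three values of $\phi^{2^s}$. This puts
$O(1)$ words on each link, however many lists the node is building. We stop when
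$2^s\ge3k$.
\end{proof}

\begin{lemma}\label{lem:doubling}
If every helper exists, Phase 2 finishes in $O(\log L)$ rounds.
\end{lemma}
\begin{proof}
At stage $s$, node $u$ holds a record for every color $(j,t)$ with $2^s\mid t$. The
record names the node $w$ reached from $u$ by following instructions
$(j,t),\dots,(j,t+2^s-1)$, and says whether the walk has stopped. If it has not, and
$t+2^s<L$, the record also names $h(w,j,t+2^s)$. For $s=0$, node $u$ can form its
records from the lists it holds.

To advance, every node $w$ sends its record for $(j,t)$ to $h(w,j,t)$. Then, for
each unstopped record with $2^{s+1}\mid t$, node $u$ asks the named helper for the
record of the named node. The answer is the new record of $u$. Stopped records are
kept unchanged. A helper has only one color, so each link carries $O(1)$ words. At
stage $\log L$, the record of $u$ for $(j,0)$ contains $F_j(u)$.
\end{proof}

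\begin{theorem}\label{thm:direct}
Let $c\ge1$ be a constant and $n^{-1/200}\le\eps<1$. In the direct model with
$O(\log n)$-bit messages, {\sc Direct-PageRank} takes
$O(\sqrt{\log n}+\log(1/\eps))$ rounds on every weakly connected directed graph.
With probability at least $1-n^{-c}$, its output has relative error $n^{-c}$.
\end{theorem}
\begin{proof}
The lists do not depend on the colors, so some helper is missing with probability at
most $n\beta^7e^{-\beta}\le n^{-c-1}$. By Lemmas~\ref{lem:lists}
and~\ref{lem:doubling}, the first two phases take $O(\log\beta)$ rounds. Node $u$
knows row $u$ of $Q$ and of $Z_i$, including the IDs of the nonzero columns. So each
iteration of Phase 3 takes $O(1)$ rounds, and the total is $O(\log\beta+r)$.

By Lemma~\ref{lem:error} and Markov's inequality, $\|\pi-x_r\|_1\le n^{-c-3}$ except
with probability $n^{-c-1}$. Finally, $\|D_i\|\le1+2/\eps\le\beta$ and
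$\beta^r=n^{O(1)}$. Hence all values, and the amplification of all rounding errors,
are bounded by $n^{O(1)}$. Fixed-point numbers of $O(\log n)$ bits therefore suffice
for \eqref{eq:goal}.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $n^{-1/200}\le\eps\le1/2$. An algorithm in the direct model that achieves
relative error $1/2$ with probability $2/3$ on all weakly connected directed graphs
needs $\Omega(\log\log n+\log(1/\eps))$ rounds, whatever its message size.
\end{proposition}
\begin{proof}
Measure distances without regard to directions. By induction, after $t$ rounds a
node knows only IDs within distance $2^t$, and its state depends only on the inputs
and coins within distance $2^t-1$.

Let $\ell=\lfloor\ln n/(4\eps)\rfloor$. Take a path $v_0\to\cdots\to v_\ell$ with a
loop at $v_\ell$, and let all other nodes point to $v_0$. Then
$\pi(v_\ell)\ge(1-\eps)^{\ell+1}/2\ge n^{-1/2}/4$. Now reverse the edge $v_0\to v_1$
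and put a loop at $v_0$. Only $\ell$ nodes can still reach $v_\ell$, so
$\pi(v_\ell)\le\ell/n\le n^{-0.9}$. No output of $v_\ell$ is correct for both
graphs, and the inputs differ only at $v_0$ and $v_1$. Hence $2^t\ge\ell$.
\end{proof}

\section{A Faster, Deterministic PageRank Algorithm (for the Congested Clique)}
\label{sec:clique}

\subsection{Description of the Algorithm}

Suppose that every node sends one node of the clique a stack of random instructions,
ending at the first ``stop''. This is about $n/\eps$ words in all, and it lets the
receiver simulate a complete walk from every starting point. We would like to fix
the random choices once and for all, as in Adleman's argument \cite{Adl78}. The
obstacle is the union bound over $2^{\Theta(n^2)}$ input graphs.

We get around it by asking for less. Consider only the walks that stay inside a set
$B$, and suppose that they put at most one unit of flow on each of its nodes. We ask
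that the simulation should not \emph{underestimate} this flow by more than a small
multiple of $|B|$. Once the graph has been sparsified, the number of such instances
is exponential in $|B|$. The failure probability is exponentially small in $|B|$,
with a larger exponent. So one choice of stacks works for all graphs and for sets of
all sizes.

To use this guarantee, we split nodes into copies until each copy carries at most a
known amount $h$ of PageRank. The set $B$ consists of the copies that carry not much
less than $h$. The algorithm does not know $B$. It makes up for the flow that enters
$B$ from outside by injecting a little extra mass everywhere. The result is an
approximate upper bound on PageRank, which tells us how to split the nodes for a
polynomially smaller $h$. After $O(1)$ repetitions $h$ is close to $1/n$, and $B$
can be the whole graph. No extra mass is then needed, and conservation of mass turns
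the one-sided estimate into a two-sided one.

When $\eps$ is small, the stacks are too long to send. We then stop the walks at a
set of terminals, and continue with the smaller chain on the terminals. With fewer
states, each state can afford a longer stack.

Several ingredients are known. Stacks of instructions appear in Wilson's algorithm
\cite{Wil96} and in streaming algorithms for random walks (see \cite{CKP21}).
Repeated adjustment of sampling budgets is used in \cite{LMOS20,KLNT21}. Elimination
onto terminals is standard in Laplacian solvers \cite{KLP16,SZ23}, and the doubly
exponential shrinking follows the pattern of \cite{LPPP05}. Our sparsifier has an
additive guarantee in the spirit of \cite{BST19}, and is computed block by block as
in \cite{Kor16}.

\medskip\noindent{\bf Parameters.}
Let $\lambda$ be the largest power of two with $\lambda\le n^{1/175}$, so that
$1/\eps\le\lambda$. Put
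\[
\xi=\lambda^{-9},\qquad R=\xi^{-7},\qquad N=\xi^{-12}.
\]
Then $RN\lambda^3=\lambda^{174}\le n$.

\medskip\noindent{\bf Chains.}
A \emph{chain} has disjoint sets $T$ of live states and $A$ of absorbing states,
each of size at most $2n$. It has a \emph{source} vector $\sigma\ge0$ on $T\cup A$,
and a nonnegative matrix $C$ with rows $T$ and columns $T\cup A$, such that
\begin{equation}\label{eq:chain}
C(u,T\cup A)\le1\quad\text{and}\quad C(u,T)\le1-\eps\qquad\text{for all }u\in T.
\end{equation}
The state sets are known to everyone. Each node owns $O(1)$ states, and holds their
rows and source entries. Whenever we form a chain, we round the entries of $C$ and
$\sigma$ down to multiples of $2^{-\lceil3\log n\rceil}$. All sources will have
polynomially bounded mass, so each entry fits in a word.

Let $m$ be a vector of positive integers on $V$ with $\|m\|_1\le2n$, let $h>0$, and
let $\nu\ge0$ be a vector on $V$. The \emph{split chain} for $(m,h,\nu)$ has live
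states $(v,j)$ for $1\le j\le m(v)$, and an absorbing state $\bar s$ for each live
state $s$. Its entries are
\[
C\big((u,i),(v,j)\big)=\frac{P(u,v)}{m(v)},\qquad C(s,\bar s)=\eps,\qquad
\sigma(v,j)=\frac{\nu(v)}{h\,m(v)},
\]
and all other entries are zero.

\begin{algorithm}[H]\small
\caption{\sc Clique-PageRank}
\textbf{Input (for every node):} $n$ and $\eps$.\quad
\textbf{Output:} an estimate $x$ of $\pi$.

\textbf{Procedure {\sc Absorb}: (Move the source of a chain to its absorbing states)}
\begin{algorithmic}[1]
\STATE Set $a=2^9$.
\WHILE{$a<1/\eps$}
\STATE Flatten the chain (Lemma~\ref{lem:flatten}) and choose terminals
$S\subseteq T$ (Lemma~\ref{lem:terminals}).
\STATE Sparsify (Lemma~\ref{lem:sparsify}) and eliminate $T\setminus S$
(Lemma~\ref{lem:eliminate}).
\STATE Replace $a$ by the largest power of two that is at most $a^{3/2}/\sqrt5$.
\ENDWHILE
\STATE Sparsify and eliminate with $S=\emptyset$. Return the source, a vector $z$ on
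$A$.
\end{algorithmic}

\textbf{Procedure {\sc Cover}$(\mu,m,h,\tau)$: (Estimate $\mu M$ from above)}
\begin{algorithmic}[1]
\STATE Let $z$ be the output of {\sc Absorb} on the split chain for
$(m,\,h,\,\eps\mu+\tau mP)$.
\STATE Return $g$, where $g(v)=\tau m(v)+(h/\eps)\sum_jz\big(\overline{(v,j)}\big)$.
\end{algorithmic}

\textbf{Procedure {\sc Estimate}$(\mu)$: (Approximate $\mu M$ for a distribution $\mu$)}
\begin{algorithmic}[1]
\STATE Set $h=1$, and $m(v)=1$ for all $v$.
\WHILE{$h\ge2\lambda/n$}
\STATE Let $g=\text{\sc Cover}(\mu,m,h,h/\lambda^3)$.
\STATE Replace $h$ by $h/\lambda$. Then set $m(v)=\lceil g(v)/h\rceil$ for all $v$.
\ENDWHILE
\STATE Return $\text{\sc Cover}(\mu,m,h,0)$.
\end{algorithmic}

\textbf{Main procedure: (Correct the residual)}
\begin{algorithmic}[1]
\STATE Set $x=0$.
\FOR{$\lceil(c+3)\log n/\log\lambda\rceil$ iterations}
\STATE Let $\rho$ be $\mu_0-xM^{-1}$, with entries rounded to multiples of
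$n^{-\lceil c\rceil-5}$.
\STATE Add $\|\rho_+\|_1\,\text{\sc Estimate}(\rho_+/\|\rho_+\|_1)
-\|\rho_-\|_1\,\text{\sc Estimate}(\rho_-/\|\rho_-\|_1)$ to $x$, omitting a term
whose norm is zero.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

We first say what the steps of {\sc Absorb} preserve. A \emph{witness} for a chain
is a vector $y\in[0,1]^{T\cup A}$. Its \emph{deficit} is
\[
\df(y)=\|(y-\sigma-y_TC)_+\|_1=\max_{U\subseteq\supp y}\,(y-\sigma-y_TC)\one_U .
\]
One can think of $y$ as a claimed flow through the states, and of the deficit as the
part of the claim that the incoming flow does not supply. Witnesses appear only in
the analysis.

Consider a step that replaces $(T,C,\sigma)$ by a chain $(T',C',\sigma')$ with
$T'\subseteq T$ and the same set $A$. The step has \emph{loss $\eta$} if
$\|\sigma'\|_1\le\|\sigma\|_1$, and for every witness $y$ of the old chain there is
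a witness $y'$ of the new one with
\[
y'_A=y_A,\qquad \supp y'\subseteq\supp y,\qquad
\df'(y')\le\df(y)+\eta\,|\supp y| .
\]
Losses add along a sequence of steps. Rounding down preserves \eqref{eq:chain} and,
with $y'=y$, has loss $(2n+1)n^{-3}\le\xi$.

In Lemmas~\ref{lem:flatten}--\ref{lem:eliminate} we assume that
\begin{equation}\label{eq:size}
a\text{ is a power of two},\qquad 2^9\le a\le\lambda^2,\qquad a^2|T|\le2^{19}n .
\end{equation}

\begin{lemma}[Flattening]\label{lem:flatten}
In $O(1)$ rounds and with loss $0$, we can replace $C$ by a matrix $C'$ with
$C'(u,v)\le a^{-2}$ for all $u,v\in T$.
\end{lemma}
\begin{proof}
Let $\theta_u$ be the $a^2$-th largest of the entries $C(u,v)$ with $v\in T$, or $0$
if $|T|<a^2$. Let $H(u,v)=(C(u,v)-\theta_u)_+$ for $u,v\in T$. Let $K$ be obtained
from $C$ by subtracting $H$ on the columns $T$, and set
\[
C'=(I-H)^{-1}K=\sum_{t\ge0}H^tK .
\]
Since $K\one\le(I-H)\one$, the row sums of $C'$ are at most $1$. Moreover,
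$C'\one_T=K\one_T+HC'\one_T\le K\one_T+H\one=C\one_T$. So \eqref{eq:chain} holds.

For $v\in T$ we have $K(u,v)\le\theta_u\le a^{-2}K(u,T)$. Each row of $C'$ is a
nonnegative combination of rows of $K$, so $C'(u,v)\le a^{-2}C'(u,T)\le a^{-2}$.

Given $y$, take $y'_T=(y_T-y_TH)_+$ and $y'_A=y_A$. Then $0\le y'\le y$. Also
$y'_T\ge y_T(I-H)$, so $y'_TC'\ge y_TK$. Using $(s_+-t)_+=(s-t)_+$ for $t\ge0$, we
get
\[
(y'-\sigma-y'_TC')_+\le(y'-\sigma-y_TK)_+=(y-\sigma-y_TC)_+ .
\]

The matrix $H$ has at most $a^2|T|=O(n)$ nonzero entries, so everyone can learn it.
The owner of a column of $K$ then computes the same column of $C'$ locally. Two
transpositions complete the step.
\end{proof}

\begin{lemma}[Terminals]\label{lem:terminals}
Suppose that $C(u,v)\le a^{-2}$ for all $u,v\in T$. In $O(1)$ rounds we can find
$S\subseteq T$ with $|S|\le5|T|/a$ such that $J=T\setminus S$ satisfies
\begin{equation}\label{eq:exit}
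C(u,J)\le1-\frac1{2a}\qquad\text{for all }u\in J .
\end{equation}
\end{lemma}
\begin{proof}
Identify the live states with distinct elements of a binary field whose size lies in
$[2n,4n)$. For uniformly random field elements $\alpha_1,\alpha_2$, let $S_0$
contain the states $v$ for which $\alpha_1v+\alpha_2$ lies in a fixed subset of
density $1/a$. These events are pairwise independent. Obtain $S$ from $S_0$ by
adding every $u$ with $C(u,T\setminus S_0)>1-1/(2a)$. Then \eqref{eq:exit} holds.

The variable $C(u,S_0)$ has mean $C(u,T)/a$ and variance at most $a^{-3}$. If $u$ is
added, then
\[
C(u,S_0)<C(u,T)-1+\frac1{2a}\le\frac{C(u,T)}a-\frac1{2a}.
\]
By Chebyshev's inequality this has probability at most $4/a$. So
$\E|S|\le5|T|/a$.

We fix the seed by conditional expectations, as in \cite{CPS17}. Assign $O(1)$
values of $\alpha_1$ to each node. For each value, the owner of $u$ sends the
assigned node the number of $\alpha_2$ for which $u\in S$. The totals are broadcast,
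and a value with the least total is chosen. We choose $\alpha_2$ in the same way,
and then broadcast $S$.
\end{proof}

\begin{lemma}[Sparsification]\label{lem:sparsify}
Given a partition $T=J\cup S$, in $O(1)$ rounds and with loss $O(\xi)$ we can make
all entries of $C$ multiples of $1/R$, without increasing any of $C(u,J)$, $C(u,S)$
and $C(u,A)$.
\end{lemma}
\begin{proof}
Treat the column sets $J$, $S$ and $A$ separately, and let $D$ be one of the three
submatrices. We construct $\hat D$, with entries that are multiples of $1/R$ and
with no larger row sums, such that
\begin{equation}\label{eq:cut}
\hat D(X,U)\ge D(X,U)-O(\xi)(|X|+|U|)\qquad\text{for all }X,U.
\end{equation}
This gives the stated loss with $y'=y$. Indeed, $y_T$ is a convex combination of
indicators of subsets of $\supp y$, and the deficit involves only sets
$U\subseteq\supp y$.

We work in stages. Suppose that every row has at most $t^2$ nonzero entries, where
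$t\le\lceil2\sqrt n\rceil$. Divide the rows evenly into $t$ groups. Each group has
at most $4nt$ nonzero entries, and at most $2n$ in any column. Cut the columns of
each group into intervals, closing an interval as soon as it has $4n$ nonzero
entries. This gives at most $t$ nonzero \emph{pieces} per group, each with at most
$6n$ nonzero entries. Every row and every column meets at most $t$ pieces.

Consider a piece $W$, and put $w=t/\xi^3$. Replace each row of $W$, of sum $b$ say,
by $\lfloor wb\rfloor$ independent samples from the normalized row, each with weight
$1/w$. Call the result $\hat W$. Let $X$ and $U$ be nonempty sets of rows and
columns of the piece, and let $s=|X|+|U|$. Then $Z=w\hat W(X,U)$ is a sum of
independent indicators, and $\E Z\ge wW(X,U)-s$. By the Chernoff bound, except with
probability $n^{-3s}$,
\[
Z\ge\E Z-\sqrt{6s\ln n\cdot\E Z}\ge(1-\xi)\E Z-\frac{3s\ln n}{2\xi}
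\ge(1-\xi)wW(X,U)-\frac s{\xi^2}.
\]
We have $\sum_{i,j\ge1}(2n)^{i+j}n^{-3(i+j)}<1$. So some outcome satisfies
\[
\hat W(X,U)\ge(1-\xi)W(X,U)-\frac\xi t(|X|+|U|)\qquad\text{for all }X,U.
\]
A node that holds the piece finds such an outcome by exhaustive search. Summing over
the pieces, and using $D(X,U)\le|X|$, shows that the stage lowers $D(X,U)$ by at
most $2\xi(|X|+|U|)$. No row sum increases, and every row now has at most $w$
nonzero entries.

A stage takes $O(1)$ rounds. The column owners send their counts to one coordinator
per group, which returns the interval numbers. There are at most $t^2=O(n)$ pieces,
so each node is assigned $O(1)$ of them. Lenzen's routing delivers the pieces and
returns the results.

Start with $t=\lceil2\sqrt n\rceil$, and after each stage replace $t$ by
$\max\{\xi^{-4},\lceil\sqrt w\,\rceil\}$. Stop after a stage with $t=\xi^{-4}$, for
which $w=R$. Since $\sqrt w\le t^{7/8}$ whenever $t\ge\xi^{-4}=n^{\Omega(1)}$, there
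are $O(1)$ stages. This proves \eqref{eq:cut}.
\end{proof}

We now define the stacks. Assume that \eqref{eq:exit} holds and that all entries of
$C$ are multiples of $1/R$. Put $q=1/(2a)$, so that $qR$ is an integer. Write each
row of $C$ as a list of $R$ targets of weight $1/R$, using a symbol $\bot$ for
missing mass. For $u\in J$, order the list so that its first $qR$ targets lie
outside $J$. This is possible by \eqref{eq:exit}. Number the states of $J$ as
$1,\dots,|J|$.

A \emph{stack} is a sequence of indices from $\{1,\dots,R\}$ that ends at its first
index of value at most $qR$. A \emph{table} has one stack for each number
$1,\dots,|J|$. A table defines a walk from each $u\in J$: on its $i$-th departure
from a state $v$, the walk moves to the target of $v$ named by the $i$-th index in
the stack of $v$. Every walk reads the stacks from the top, and ends when it leaves
$J$. It cannot run out of indices, because the last index of a stack leads out of
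$J$.

Given $N$ tables, let $F(u,v)$ be the fraction of them in which the walk from
$u\in J$ ends at $v\in S\cup A$. The row sums of $F$ are at most $1$. The next lemma
is the core of the derandomization.

\begin{lemma}[Universal tables]\label{lem:tables}
There are $N$ tables, depending only on $n$, $|J|$ and $a$, with the following
properties.
\begin{enumerate}
\item[(i)] Every stack has length at most $\lambda^3$, and every table has total
length at most $2^{20}n$.
\item[(ii)] For every matrix $C$ with lists as above, every $y\in[0,1]^J$ and every
$U\subseteq S\cup A$, the vector $x=(y-yC_{J,J})_+$ satisfies
\[
xF\one_U\ge\sum_{u\in J}y(u)C(u,U)-3\xi\,|\supp y| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Generate all stacks independently, from uniformly random indices. A stack is longer
than $\lambda^3$ with probability at most $e^{-q\lambda^3}\le e^{-\lambda/2}$. By
\eqref{eq:size}, $|J|\le2^{19}nq$. So a table is too long only if $2^{20}n$ trials
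with success probability $q$ give fewer than half the expected number of successes.
This has probability $e^{-\Omega(nq)}$. Hence (i) holds with probability $1-o(1)$.

For (ii), let $B=\supp y$, which we may assume is nonempty. Let $\tilde x$ be $x$
rounded down to multiples of $\xi$. Both vectors lie in $[0,1]^J$ and vanish outside
$B$. Fix one table. Call a walk \emph{successful} if it stays in $B$ until it ends,
and it ends in $U$. Let $\Phi$ be the maximum of $\sum_{u\in B}z_u$ subject to the
following constraints:
\begin{itemize}
\item $0\le z_u\le\tilde x(u)$, and $z_u=0$ unless the walk from $u$ is successful;
\item for every $v\in B$, the sum of $z_u$ over the walks that visit $v$ is at most
$1/\xi$.
\end{itemize}
Here a walk counts as visiting its starting state. Let $\bar\Phi$ be the average of
$\Phi$ over the $N$ tables. Clearly $xF\one_U\ge\bar\Phi$.

\emph{Concentration.} The value $\Phi$ depends only on the stacks of the states in
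$B$. Changing the stack of $v$ changes $\Phi$ by at most $1/\xi$. Indeed, the walks
that avoid $v$ are unaffected, so a solution stays feasible once we set $z_u=0$ for
the walks that visit $v$. We apply McDiarmid's inequality with $N|B|$ variables and
differences $1/(\xi N)$:
\[
\Pr\big[\bar\Phi<\E\Phi-\xi|B|\big]\le e^{-2\xi^4N|B|}=e^{-2R|B|/\xi}.
\]

\emph{Union bound.} As a function of the table, $\Phi$ is determined by $B$, by
$\tilde x$, and by a label on each of the $R|B|$ list entries of the states in $B$.
The label is either a state of $B$, or ``in $U$'', or ``elsewhere''. For $|B|=s$,
the number of possibilities is at most
\[
(2n)^s(1+1/\xi)^s(2n+2)^{Rs}\le n^{2Rs}.
\]
Since $\sum_{s\ge1}n^{2Rs}e^{-2Rs/\xi}=o(1)$, with probability $1-o(1)$ we have
$\bar\Phi\ge\E\Phi-\xi|B|$ for all lists, all $y$ and all $U$ at once.

\emph{Expectation.} It remains to show that
$\E\Phi\ge\sum_uy(u)C(u,U)-2\xi|B|$. In a random table, each single walk is a Markov
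chain with matrix $C$. Write $H=C_{J,J}$. Choose $\kappa(v)\in[0,1]$ such that
\[
\kappa(v)\,(yH)(v)=\min\{y(v),(yH)(v)\},
\]
taking $\kappa(v)=0$ outside $B$. Give each walk independent auxiliary coins.
Whenever it is about to enter a state $v\in J$, cut it off with probability
$1-\kappa(v)$. Call the results \emph{thinned} walks, and give the one from $u$ the
weight $x(u)$.

With $\tilde H=H\operatorname{diag}(\kappa)$ we have $y=x+y\tilde H$, and therefore
$y=x\sum_{t\ge0}\tilde H^t$. So the expected weighted number of visits of the
thinned walks to $v$ is exactly $y(v)$. It follows that the expected weight of the
walks that reach $U$ without being cut is $\sum_uy(u)C(u,U)$. Every such walk from
$B$ is successful.

Two thinned walks \emph{meet} if they visit a common state of $J$. The event that a
thinned walk visits exactly a given sequence of states of $J$ depends only on the
stacks of those states and on the walk's own coins. Hence two disjoint sequences
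occur together with the product of their probabilities. Summing over disjoint pairs
shows that two thinned walks meet with the same probability as independent copies
would. This also holds when they have the same start, since both probabilities are
then $1$. Consequently,
\[
\sum_{u,u'}x(u)x(u')\Pr[\text{the thinned walks from $u$ and $u'$ meet}]
\le\sum_vy(v)^2\le|B| .
\]
Call $u$ \emph{crowded} if the thinned walks that meet its own, itself included,
have total weight more than $1/\xi$. By Markov's inequality, the expected total
weight of the crowded states is at most $\xi|B|$.

Set $z_u=\tilde x(u)$ if $u$ is not crowded and its walk reaches $U$ without being
cut, and set $z_u=0$ otherwise. This solution is feasible, because all selected
walks through a state meet one another. Its expected value is at least
$\sum_uy(u)C(u,U)$, minus $\xi|B|$ for crowding and $\xi|B|$ for rounding $x$. Thus
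(i) and (ii) hold together with positive probability.
\end{proof}

Only finitely many choices of tables satisfy (i). For fixed lists, $U$ and support,
property (ii) is a piecewise linear inequality in $y$ with rational coefficients, so
it can be checked by linear programming. All nodes can therefore find the same
tables by exhaustive search, without communicating.

\begin{lemma}[Elimination]\label{lem:eliminate}
Suppose that \eqref{eq:exit} holds and that all entries of $C$ are multiples of
$1/R$. In $O(1)$ rounds and with loss $3\xi$, we can pass to a chain whose live set
is $S$.
\end{lemma}
\begin{proof}
Use the tables of Lemma~\ref{lem:tables}, and set
\[
C'=C_{S,S\cup A}+C_{S,J}F,\qquad \sigma'=\sigma_{S\cup A}+\sigma_JF .
\]
The row sums of $F$ are at most $1$, so \eqref{eq:chain} is preserved and
$\|\sigma'\|_1\le\|\sigma\|_1$.

Given a witness $y$, let $y'=y_{S\cup A}$. Put $x=(y_J-y_JC_{J,J})_+$ and
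$b=\sigma_J+y_SC_{S,J}$. Then $d=\|(x-b)_+\|_1$ is the contribution of $J$ to
$\df(y)$. For $U\subseteq S\cup A$, property (ii) gives
\[
bF\one_U\ge xF\one_U-d\ge\sum_{u\in J}y(u)C(u,U)-d-3\xi\,|\supp y| .
\]
Also, $(\sigma'+y_SC')\one_U=\sigma\one_U+\sum_{u\in S}y(u)C(u,U)+bF\one_U$. Hence
\[
(y'-\sigma'-y_SC')\one_U\le(y-\sigma-y_TC)\one_U+d+3\xi\,|\supp y|
\le\df(y)+3\xi\,|\supp y|,
\]
where the last step uses $U\cap J=\emptyset$.

To implement the step, assign a distinct node to each pair $(i,j)$ with $i\le N$ and
$j\le R$. Each state of $J$ sends it the targets named by its stack in table $i$,
and each state of $S$ sends it the $j$-th target of its list. By (i), this node
receives $O(n)$ words, and every node sends $O(RN\lambda^3)=O(n)$ words. Node
$(i,j)$ simulates all walks of table $i$. It tells each state of $J$ where its walk
ends. It tells each state of $S$ where the walk from its $j$-th target ends, if that
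target is in $J$. The owners now know their rows of $F$ and $C'$, and $O(1)$ more
rounds give $\sigma'$.
\end{proof}

\begin{lemma}\label{lem:absorb}
{\sc Absorb} takes $O(\log\log(4/\eps))$ rounds. Its output $z\ge0$ satisfies
$\|z\|_1\le\|\sigma\|_1$. For every witness $y$ of the input chain, taken before
rounding,
\[
\|(y_A-z)_+\|_1\le\df(y)+\lambda^{-8}|\supp y| .
\]
\end{lemma}
\begin{proof}
Condition \eqref{eq:size} holds at the start. An iteration multiplies $|T|$ by at
most $5/a$ and multiplies $a^2$ by at most $a/5$. It is executed only if
$a<1/\eps\le\lambda$, so the new value of $a$ is at most $\lambda^2$. The new value
is also at least $a^{3/2}/(2\sqrt5)\ge a^{5/4}$, because $a\ge2^9$. Thus
\eqref{eq:size} is preserved, and there are $O(\log\log(4/\eps))$ iterations.

After the loop, $\eps\ge1/a$, so \eqref{eq:chain} implies \eqref{eq:exit} for $J=T$.
The last elimination is therefore valid. The total loss, including rounding, is
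$O(\xi\log\log n)\le\lambda^{-8}$. The final chain has no live states, so the
deficit of $y_A$ in it is $\|(y_A-z)_+\|_1$.
\end{proof}

We turn to the outer procedures. Fix a distribution $\mu$ on $V$, and let $p=\mu M$,
so that $p=\eps\mu+pP$. Call $f$ a \emph{subsolution} if $0\le f\le\eps\mu+fP$.
Iterating this inequality gives $f\le p$. In particular, $\|f\|_1\le1$.

\begin{lemma}\label{lem:cover}
Let $\|m\|_1\le2n$ and $\tau\ge0$, and let $f$ be a subsolution with $f\le hm$. Put
$B=\{v:f(v)>\tau m(v)\}$. Then $g=\text{\sc Cover}(\mu,m,h,\tau)$ satisfies
\[
\|g\|_1\le1+4n\tau\lambda,\qquad
\|(f-g)_+\|_1\le2h\lambda^{-7}\sum_{v\in B}m(v).
\]
\end{lemma}
\begin{proof}
Let $\nu=\eps\mu+\tau mP$. The source of the split chain has mass
$\|\nu\|_1/h\le(\eps+2n\tau)/h$. By Lemma~\ref{lem:absorb},
$\|g\|_1\le2n\tau+1+2n\tau/\eps$, which gives the first bound.

Define a witness by $y(v,j)=f(v)/(h\,m(v))$ for $v\in B$, by $y(v,j)=0$ for
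$v\notin B$, and by $y(\bar s)=\eps y(s)$. Its support has size
$2\sum_{v\in B}m(v)$. Since $f\le\tau m$ outside $B$,
\[
f(v)\le\eps\mu(v)+(fP)(v)\le\nu(v)+\sum_{u\in B}f(u)P(u,v).
\]
Dividing by $h\,m(v)$ shows that the live states contribute nothing to the deficit.
The absorbing states contribute nothing, by the definition of $y(\bar s)$. So
$\df(y)=0$. Finally, $f\le g$ outside $B$, and summing over the copies of each
$v\in B$ gives
\[
\|(f-g)_+\|_1\le\frac h\eps\,\|(y_A-z)_+\|_1\le h\lambda^{-7}|\supp y| .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:estimate}
If $\mu$ is known to all nodes, {\sc Estimate}$(\mu)$ takes $O(\log\log(4/\eps))$
rounds. Its output $g$ is known to all nodes and satisfies
$\|g-\mu M\|_1=O(\lambda^{-3})$.
\end{lemma}
\begin{proof}
We claim that after $i$ iterations of the loop, $m$ is positive, $\|m\|_1\le2n$, and
there is a subsolution $f\le hm$ with $\|p-f\|_1\le2i\lambda^{-3}$. For $i=0$, take
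$f=p$.

Consider one iteration, and put $\tau=h/\lambda^3$ and $h'=h/\lambda\ge2/n$. The new
vector $m'$ is positive because $g\ge\tau m$. By Lemma~\ref{lem:cover},
\[
\|m'\|_1\le n+\frac{\|g\|_1}{h'}\le n+\frac n2+\frac{4n}\lambda\le2n .
\]
Since $\|f\|_1\le1$, we have $\sum_{v\in B}m(v)\le1/\tau$. So the same lemma shows
that $e=(f-g)_+$ has $\|e\|_1\le2\lambda^{-4}$. We remove this excess, together with
all the flow that it generates. Let
\[
w=f-e(I-P)^{-1},\qquad f'=w_+ .
\]
Then $w(I-P)=f(I-P)-e\le\eps\mu$, so $w\le\eps\mu+wP\le\eps\mu+f'P$. The right side
is nonnegative, so $f'$ is a subsolution. Next, $w\le f-e\le g$, so
$f'\le g\le h'm'$. Lastly, $\|f-f'\|_1\le\|e\|_1/\eps\le2\lambda^{-3}$. This proves
the claim.

The loop has at most $\log n/\log\lambda=O(1)$ iterations, and it ends with
$2/n\le h<2\lambda/n$. For the last call, Lemma~\ref{lem:cover} with $\tau=0$ gives
$\|g\|_1\le1$ and $\|(f-g)_+\|_1\le4nh\lambda^{-7}\le8\lambda^{-6}$. Hence
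$\|(p-g)_+\|_1=O(\lambda^{-3})$. Because $\|g\|_1\le\|p\|_1$, we conclude that
\[
\|p-g\|_1\le2\|(p-g)_+\|_1=O(\lambda^{-3}).
\]

After each call of {\sc Absorb}, the at most $2n$ entries of $z$ are broadcast. All
nodes then know $g$ and $m$, and can agree on the owners of the copies. Node $v$
learns column $v$ of $Q$ in one round. It computes the columns and source entries of
the copies of $v$, and sends the rounded values to the owners. All copies of $v$
have the same column and the same source entry, so each link carries $O(1)$ words.
The round bound now follows from Lemma~\ref{lem:absorb}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $c\ge1$ be a constant and $n^{-1/200}\le\eps<1$. In the congested clique with
$O(\log n)$-bit messages and unrestricted local computation, the deterministic
algorithm {\sc Clique-PageRank} computes the PageRank of every node of a directed
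graph, with relative error $n^{-c}$, in $O(\log\log(4/\eps))$ rounds. In particular,
it takes $O(1)$ rounds for every fixed $\eps$.
\end{theorem}
\begin{proof}
The vector $x$ is always known to all nodes. Node $v$ computes $\rho(v)$ from $x$
and column $v$ of $Q$, and broadcasts it. There are $O(1)$ calls of {\sc Estimate},
so Lemma~\ref{lem:estimate} gives the round bound.

Let $\rho^*=\mu_0-xM^{-1}=(\pi-x)M^{-1}$ be the exact residual. Then
$\rho^*M=\pi-x$, $\|\rho^*\|_1\le2\lambda\|\pi-x\|_1$, and
$\|\rho-\rho^*\|_1\le n^{-c-4}$. By Lemma~\ref{lem:estimate}, the vector added to
$x$ is within $O(\lambda^{-3})\|\rho\|_1$ of $\rho M$. So the new error is at most
\[
n^{-c-4}+O(\lambda^{-3})\|\rho\|_1\le\lambda^{-1}\|\pi-x\|_1+2n^{-c-4}.
\]
The initial error is $1$. In particular, every residual entry fits in a word. After
$\lceil(c+3)\log n/\log\lambda\rceil$ iterations, the error is at most
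$n^{-c-3}+4n^{-c-4}$, which gives \eqref{eq:goal}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For every fixed reset probability, the PageRanks of a directed graph can be computed
to inverse polynomial accuracy in a constant number of congested clique rounds,
deterministically and with messages of logarithmic size. The constants in our proof
are large, and the tables and sparsifiers are found by exhaustive search. We do not
know how to obtain the same deterministic bound with polynomial local computation,
or for all inverse polynomial values of $\eps$. In the direct model with fixed
$\eps$, the complexity on directed graphs lies between $\Omega(\log\log n)$ and
$O(\sqrt{\log n})$, and we leave this gap open.

\end{document}
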